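# Admissible dampings and the least gain of prescribed-time backstepping for reaction-diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time backstepping converts the boundary-controlled equation $v_t=\theta v_{xx}+\lambda(x,t)v$ on $(0,1)$ into a heat equation with a damping $c(t)$ that is singular at the terminal time $T$. We determine which dampings work and how small the gain can be. We assume that $\lambda$ is Gevrey in time, of order less than two, or of order two with constant $D<4\theta$. The state tends pointwise to zero if and only if $\exp(-\int_0^tc)$ is flat at $T$ and, near $T$, Gevrey of order two with every constant above $8\theta$. If the control must also have finite energy, or the state must converge in $L^2$, then the $L^1$ norm of the gain is at least $(\frac14-o(1))\exp\frac{3}{4\theta(T-t)}$ along a sequence of times. One explicit damping attains this bound, prefactor included, for all these plants. Under the same requirement, a DeepONet with $p$ trunk functions has an error of order at least $(T-t)^p\exp\frac{3}{4\theta(T-t)}$ along a sequence of times, on all but $p$ constant shifts of the plant. This order is also sharp.

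## 1. Introduction

Backstepping stabilizes a parabolic equation by mapping it, through a Volterra transformation, onto a damped target system [12, 13]. To reach equilibrium at a given time $T$, one lets the damping $c(t)$ blow up at $T$. The target then vanishes as soon as $\int_0^Tc=\infty$. However, the transformation and its inverse also blow up, so the behavior of the plant depends on a competition between two singular effects.

Lyu, Biccari and Wang [9] use this design for a coefficient $\lambda(x,t)$ and replace the kernel by a neural operator. Their analysis rests on three statements:

- every smooth positive $c$ with divergent integral stabilizes the plant [9, (2.8)];
- the kernel is bounded up to time $T$ [9, Lemma 1];
- a DeepONet approximates the kernel uniformly up to time $T$ [9, Theorem 1].

We show that these statements do not hold as written, and we find a sharp replacement for each. Unboundedness of the kernel is already visible on its diagonal, where it has the size of $c(t)$. The question is how large it must be when $c$ is chosen as well as possible.

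### 1.1. Dampings and gains in prescribed-time backstepping

Time-dependent kernels were constructed by Colton [1], Smyshlyaev and Krstic [13], and Meurer and Kugi [12]. The closest earlier result is due to Espitia, Polyakov, Efimov and Perruquetti [6]. For constant coefficients, they proved that the singularity $a/(T-t)^2$ stabilizes when $a>1/(4\theta)$. Steeves, Krstic and Vazquez [14] treated output feedback. These works give sufficient conditions for particular dampings. We know of no earlier necessary and sufficient condition, and of no optimization of the gain over all dampings.

Coron and Nguyen [2] obtain finite-time stabilization by switching between stationary kernels. That is a different design, and our lower bounds do not apply to it or to general feedback laws.

Our proofs use several known ideas. Solutions are parametrized by their value at the uncontrolled end, as in the flatness method [10]. Davron and Lissy [4] characterized such boundary outputs by a Gevrey-two space, and Lemma 3 below is a local statement of that kind. Holomorphic extension of solutions to a square is studied in [3, 11], and rotation to the imaginary axis is used in [15]. Gaussians with imaginary centers appear in [5]. The limitation of a DeepONet [8] by the dimension of its trunk space is exploited in [7].

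### 1.2. Contributions and organization

All results concern dampings that depend only on time, and coefficients satisfying the Gevrey hypothesis (H) of Section 2.

- **Admissible dampings.** We characterize the dampings that give pointwise convergence, and those that do so with finite control energy. The criteria do not depend on $\lambda$. They show that the constant $1/(4\theta)$ of [6] cannot be lowered by any choice of $c$.
- **The least gain.** For stabilization with finite energy or in $L^2$, the minimum over all dampings of
$$\limsup_{t\to T}\ e^{-\frac{3}{4\theta(T-t)}}\,\|k(1,\cdot,t)\|_{1}$$
equals $\frac14$, and we exhibit a minimizer.
- **Operator learning.** For any stabilizing damping, no DeepONet has bounded error on all constant shifts of a plant. For the minimizer, each additional trunk function improves the best order of the error by exactly one factor $T-t$.

Section 2 sets up the problem and reduces it to the heat equation. Sections 3, 4 and 5 prove the three results in turn. Section 6 lists open problems.

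**Notation:** We write $\tau=T-t$, and $\|\cdot\|_r$ for the norm of $L^r(0,1)$. Limits in $t$ are taken as $t\uparrow T$. The constant $C$ may change from line to line. We set $\Omega=\{0\le y\le x\le1\}$ and
$$\ell_L(t)=\frac{L}{2\sqrt\pi}\,t^{-3/2}e^{-L^2/(4t)}\qquad(t>0).$$
The Laplace transform of $\ell_L$ is $e^{-L\sqrt z}$.

## 2. Problem formulation

Let $\theta>0$ and $q\ge0$. The plant is
$$
v_t=\theta v_{xx}+\lambda(x,t)v,\qquad v_x(0,t)=qv(0,t),\qquad v(1,t)=U(t),\tag{2.1}
$$
on $(0,1)\times(0,T)$, with $v(\cdot,0)=v_0\in L^2(0,1)$. Throughout, $\lambda\in C^\infty([0,T];C[0,1])$ and
$$
\sup_t\|\partial_t^n\lambda(\cdot,t)\|_\infty\le MD^n\,n!^2\quad(n\ge0)\qquad\text{for some }M\text{ and some }D<4\theta.\tag{H}
$$
Every coefficient of Gevrey order $\alpha<2$ satisfies (H), whatever its constants.

Let $\mathcal S_\lambda$ be the class of solutions of the first two equations in (2.1), on any open time interval, with no condition at $x=1$. We require $v$ to be continuous for $0\le x\le1$ and $v_x$ to be continuous for $0\le x<1$. The differential equation holds in distributions. We call $v(0,\cdot)$ the *trace* of $v$.

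A *Volterra transformation* is a map
$$(\mathcal Kv)(x,t)=v(x,t)-\int_0^xk(x,y,t)v(y,t)\,dy$$
with continuous kernel. Such maps form a group and preserve traces.

**Definition 1.** A *damping* is a function $c\in C[0,T)$ for which some Volterra transformation $\mathcal K$, with kernel continuous on $\Omega\times[0,T)$, maps $\mathcal S_\lambda$ into $\mathcal S_{-c}$. The associated feedback and gain are
$$
U(t)=\int_0^1k(1,y,t)v(y,t)\,dy,\qquad G(t)=\|k(1,\cdot,t)\|_1 .
$$
We put $\zeta(t)=\exp(-\int_0^tc)$ and $Y=1/\zeta$.

This includes every $c$ for which the kernel equations [9, (2.6)] have a classical solution. No sign or monotonicity is assumed. A lower bound for $G$ is also a lower bound for every $L^r$ norm of $k(1,\cdot,t)$.

**Definition 2.** Consider the following properties of a solution.

- **(P)** $v(x,t)\to0$ for every $x\in(0,1)$.
- **(E)** (P) holds and $v(1,\cdot)$ is square integrable near $T$.
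- **(N)** $\|v(\cdot,t)\|_2\to0$.

A damping is (P)-, (E)- or (N)-*admissible* if every closed-loop solution has the corresponding property.

Property (P) is the objective in [9]. It follows from (N) by interior estimates.

Theorems are stated for general $\theta$. **In all lemmas and proofs we take $\theta=1$**, which is achieved by the change of time $t\mapsto\theta t$.

The first lemma is the classical kernel construction [1, 12]. We include the proof because we need bounds on closed time intervals.

**Lemma 1.** *If $\lambda_1,\lambda_2$ satisfy* (H) *on a compact interval $I$, then a Volterra transformation with kernel continuous on $\Omega\times I$ maps $\mathcal S_{\lambda_1}$ into $\mathcal S_{\lambda_2}$.*

*Proof.* Put $g=\lambda_1(y,t)-\lambda_2(x,t)$ and $f(x,t)=-\frac12\int_0^x(\lambda_1-\lambda_2)$. Two integrations by parts reduce the claim to
$$k_{xx}-k_{yy}=k_t+gk,\qquad k(x,x,t)=f(x,t),\qquad k_y(x,0,t)=qk(x,0,t).\tag{2.2}$$
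In the variables $\xi=(x+y)/2$, $\eta=(x-y)/2$, this reads $k=k_0+\mathcal I(k_t+gk)$, where
$$k_0=f(\xi)-f(\eta)+2\int_0^\eta e^{-2q(\eta-s)}f_x(s)\,ds,$$
$$\mathcal IF=\int_\eta^\xi\!\!\int_0^\eta F(s,r)\,dr\,ds+2\int_0^\eta e^{-2q(\eta-s)}\!\int_0^sF(s,r)\,dr\,ds.$$
If $|F|\le(\xi\eta)^n$, then $|\mathcal IF|\le(\xi\eta)^{n+1}/(n+1)^2$.

Set $k_{n+1}=\mathcal I(\partial_t+g)k_n$. The Leibniz rule and the inequality $\binom ji i!^2(n+j-i)!^2\le(n+j)!^2$ give, by induction on $n$,
$$|\partial_t^jk_n|\le C_nD^{n+j}(n+j)!^2\,\frac{(\xi\eta)^n}{n!^2},\qquad C_{n+1}=C_n\Big(1+\frac{2M}{D(n+1)}\Big).$$
The constants $C_n$ grow polynomially, and $D\xi\eta\le D/4<1$. Hence $k=\sum k_n$ converges uniformly, together with each time derivative. By the integral equation, $k$ is $C^1$ and $k_{\xi\eta}$ is continuous. The integrations by parts are justified by mollifying the coefficients in $x$ and passing to the limit. ∎

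The construction is local in time. In particular, every real-analytic $c$ on $[0,T)$ is a damping. By composition, the class of dampings is the same for all $\lambda$ satisfying (H).

Let $\mathcal C$ denote the class $\mathcal S_0$ for $q=0$. Its elements are the even solutions of $u_t=u_{xx}$ on $(-1,1)$ that are continuous up to $x=\pm1$. Put $\mathcal Qu=u+q\int_0^xu$.

**Lemma 2.**

1. *$\mathcal Q$ maps $\mathcal C$ onto $\mathcal S_0$. A Volterra transformation $\mathcal R$, with kernel continuous on $\Omega\times[0,T]$, maps $\mathcal S_\lambda$ onto $\mathcal C$.*
2. *Elements of $\mathcal C$, $\mathcal S_\lambda$ and $\mathcal S_{-c}$ are determined by their traces. The kernel in Definition 1 is unique.*
3. *Each of* (P), (E), (N) *holds for $v\in\mathcal S_\lambda$ if and only if it holds for $\mathcal Rv$.*

*Proof.* The claim on $\mathcal Q$ follows by differentiation, using $\mathcal Q^{-1}u=u-q\int_0^xe^{-q(x-y)}u(y)\,dy$. An element of $\mathcal C$ with trace $f$ is analytic in $x$, with Taylor series $\sum f^{(n)}(t)x^{2n}/(2n)!$ at $0$. It is therefore determined by $f$.

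Take $\mathcal K_1:\mathcal S_\lambda\to\mathcal S_0$ and $\mathcal K_2:\mathcal S_0\to\mathcal S_\lambda$ from Lemma 1, and set $\mathcal R=\mathcal Q^{-1}\mathcal K_1$. Comparing traces gives $\mathcal R\mathcal K_2\mathcal Qu=u$ for $u\in\mathcal C$, so $\mathcal R$ is onto. Uniqueness from the trace passes to $\mathcal S_\lambda$ and to $\mathcal S_{-c}=\zeta\mathcal S_0$.

Two transformations as in Definition 1 thus agree on $v(\cdot,t)$ for every $v\in\mathcal S_\lambda$. These states are dense in $L^2$, as one sees by starting solutions just before $t$. Hence the kernels agree.

Both $\mathcal R$ and $\mathcal R^{-1}$ have bounded kernels, which settles (N). Under (P), $v(L,\cdot)$ is bounded near $T$ for every $L<1$. The maximum principle then bounds $v$ on $[0,L]$, and dominated convergence gives (P) for $\mathcal Rv$. Under (E), the standard estimate for $L^2$ Dirichlet data shows that $v$ is square integrable in space and time near $T$. Hence $(\mathcal Rv)(1,\cdot)$ is square integrable there. The converse implications have the same proofs. ∎

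Let $A=\partial_x^2$, with the Robin condition at $0$ and the Dirichlet condition at $1$. On compact subintervals of $[0,T)$ the feedback is bounded, so the closed loop has a unique solution. It satisfies $\mathcal Kv=\zeta e^{tA}w_0$ with $w_0=\mathcal K(0)v_0$. Therefore
$$
v(0,t)=\zeta(t)m(t),\qquad m(t)=(e^{tA}w_0)(0).\tag{2.3}
$$
The function $m$ is analytic on $(0,\infty)$, and $m\not\equiv0$ if $v_0\ne0$. When $w_0$ is the first eigenfunction of $A$, $m$ is a nonvanishing exponential. We call the corresponding $v$ the *ground solution*.

We will also use a comparison estimate. If $u$ is continuous on $[0,L]\times[s,t]$ and solves $u_t=u_{xx}$, $u_x(0)=qu(0)$, then
$$
|u(0,t)|\le\max|u(\cdot,s)|+2\int_s^t\ell_L(t-r)\,|u(L,r)|\,dr.\tag{2.4}
$$
Indeed, $\max|u(\cdot,s)|+(\ell_{L-x}+\ell_{L+x})*|u(L,\cdot)|$ is a supersolution.

## 3. Characterization of the admissible dampings

By (2.3), we must identify the traces of solutions that vanish at time $T$. For $0<L\le1$ let
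$$X_L=\big\{f\in L^2(\mathbb R):\ e^{L\sqrt{|\omega|/2}}\,\hat f(\omega)\in L^2(\mathbb R)\big\}.$$
For $0<t_0<T$, let $\mathcal N_L(t_0)$ consist of the restrictions to $[t_0,T)$ of those elements of $X_L$ that vanish on $[T,\infty)$.

A compactly supported function of Gevrey order $3/2$ has Fourier transform $O(e^{-\epsilon|\omega|^{2/3}})$. It therefore belongs to $X_L$, and it is a multiplier of $X_L$ because $\sqrt{|\omega|}$ is subadditive. All cutoffs below are of this type. It follows that functions analytic near $[t_0,T]$ are multipliers of $\mathcal N_L(t_0)$.

**Lemma 3.**

1. *Let $u\in\mathcal C$ on $(0,T)$ have trace $f$. Then $f\in\mathcal N_L(t_0)$ if and only if $u(L,\cdot)$ is square integrable near $T$ and $u(x,t)\to0$ for $0<x<L$.*
2. *A function $f$ belongs to $\mathcal N_L(t_0)$ if and only if $f(T-\tau)=(\ell_L*\varphi)(\tau)$ for $0<\tau\le T-t_0$, with some $\varphi\in L^2(0,\infty)$.*

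*Proof.* (1) For $B\in L^2(\mathbb R)$, the response of the heat equation to the data $B$ at $x=\pm L$ is given by
$$\hat u_B(x,\omega)=\frac{\cosh(x\sqrt{i\omega})}{\cosh(L\sqrt{i\omega})}\,\hat B(\omega).$$
It is smooth on $(-L,L)\times\mathbb R$, and $u_B(x,\cdot)\to B$ in $L^2$ as $x\to L$. Since $|\cosh(L\sqrt{i\omega})|\asymp e^{L\sqrt{|\omega|/2}}$, the map $B\mapsto u_B(0,\cdot)$ is a bijection onto $X_L$.

Suppose $f\in\mathcal N_L(t_0)$, and write its extension as $u_B(0,\cdot)$. Uniqueness from the trace gives $u_B=u$ for $t_0<t<T$ and $u_B=0$ for $t>T$. Both asserted properties of $u$ follow.

Conversely, fix $t_1\in(0,t_0)$ and let $B=u(L,\cdot)\mathbf 1_{(t_1,T)}$. Add to $u_B$ the free Dirichlet evolution of $u(\cdot,t_1)$ on $(-L,L)$. The sum extends $u$ to all $t>t_1$. It is smooth in the interior and continuous in $H^{-1}(-L,L)$. It vanishes at time $T$, and hence afterwards. Its trace is an element of $X_L$ plus a function analytic on $(t_1,\infty)$. A cutoff gives $f\in\mathcal N_L(t_0)$.

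(2) The space $X_L$ is invariant under time reversal, and $|\hat\ell_L(\omega)|=e^{-L\sqrt{|\omega|/2}}$. So an extension of $f$ lies in $X_L$ exactly when $f(T-\cdot)=\ell_L*\varphi$ with $\varphi\in L^2(\mathbb R)$. The function $e^{-L\sqrt z}$ is bounded and outer in $\operatorname{Re}z>0$. By the Paley–Wiener and Smirnov theorems, $\ell_L*\varphi$ vanishes on $(-\infty,0)$ if and only if $\varphi$ does. ∎

**Theorem 1.** *Assume* (H) *and let $c$ be a damping. The following are equivalent.*

(a) *$c$ is* (P)*-admissible.*

(b) *At least one nonzero closed-loop solution satisfies* (P).

(c) *For some $t_0<T$, $\zeta$ is smooth on $[t_0,T)$ and*
$$
\lim_{t\to T}\zeta^{(n)}(t)=0\quad(n\ge0),\qquad\limsup_{n\to\infty}\Big(\frac{\sup_{[t_0,T)}|\zeta^{(n)}|}{n!^2}\Big)^{1/n}\le8\theta.\tag{3.1}
$$

*Moreover, $c$ is* (E)*-admissible if and only if there is $\varphi\in L^2(0,\infty)$ such that, for all small $\tau>0$,*
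$$
\zeta(T-\tau)=\int_0^\tau\sigma^{-3/2}e^{-1/(4\theta\sigma)}\,\varphi(\tau-\sigma)\,d\sigma.\tag{3.2}
$$

*Proof.* Fix any $t_0\in(0,T)$. By Lemmas 2 and 3, a closed-loop solution satisfies (P) exactly when $\zeta m\in\mathcal N_L(t_0)$ for all $L<1$. It satisfies (E) exactly when $\zeta m\in\mathcal N_1(t_0)$. Every $m$ is a multiplier, and for the ground solution so is $1/m$. Thus (E)-admissibility is equivalent to $\zeta\in\mathcal N_1(t_0)$, and hence to (3.2).

The implication (a)⇒(b) is clear. Assume (b). Write $m=(T-t)^jm_1$, and choose $t_0$ so that $m_1$ has no zero on $[t_0,T]$. Then $f=(T-t)^j\zeta$ belongs to $\mathcal N_L(t_0)$ for all $L<1$. In particular $f$ is flat at $T$. By Cauchy–Schwarz,
$$\sup|f^{(n)}|^2\le C_L\int_0^\infty\omega^{2n}e^{-L\sqrt{2\omega}}\,d\omega=\frac{2C_L\,(4n+1)!}{(2L^2)^{2n+1}}.$$
Stirling's formula and $L\uparrow1$ show that $f$ satisfies (3.1). The identity
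$$\frac{f(t)}{T-t}=-\int_0^1f'\big(T+s(t-T)\big)\,ds$$
shows that division by $T-t$ preserves (3.1). This proves (c).

Assume (c). Extend $\zeta$ by zero after $T$, and cut it off near $t_0$. For every $D'>8$, the resulting compactly supported function $f$ satisfies
$$|\hat f(\omega)|\le CD'^{\,n}n!^2|\omega|^{-n}\qquad(n\ge0).$$
Taking $n=\lfloor\sqrt{|\omega|/D'}\rfloor$ gives $|\hat f(\omega)|\le C|\omega|^{1/2}e^{-2\sqrt{|\omega|/D'}}$ for large $|\omega|$. So $f\in X_L$ whenever $L^2<8/D'$, and hence for all $L<1$. Multiplying by $m$ proves (a). ∎

The condition $\int_0^Tc=\infty$ is the case $n=0$ of the first requirement in (3.1).

### 3.1. The least damping

**Theorem 2.** *Assume* (H). *Every* (P)*-admissible damping satisfies*
$$\liminf_{t\to T}\ \tau\int_0^tc\ \ge\ \frac1{4\theta}.\tag{3.3}$$
*Every* (E)*- or* (N)*-admissible damping satisfies*
$$\zeta(t)=O\big(\tau^{-1/2}e^{-1/(4\theta\tau)}\big).\tag{3.4}$$
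*In case* (E), *$O$ can be replaced by $o$.*

*Proof.* If $\zeta\in\mathcal N_L(t_0)$, Lemma 3(2) gives
$$\zeta(t)\le\|\ell_L\|_{L^2(0,\tau)}\|\varphi\|_{L^2(0,\tau)}=o\big(\tau^{-1/2}e^{-L^2/(4\tau)}\big).$$
This proves the statements for (P) and (E).

Assume (N), and let $u=\mathcal Rv$ for the ground solution $v$. Let $\delta>0$ be small and $L=1-\delta$. Constants below do not depend on $\delta$. Since $u$ is bounded in $L^2$, interior estimates give $|u|\le C\delta^{-1/2}$ on $[-L,L]\times[T/2,T)$. By the method of images,
$$u(z,t)=u^0(z,t)+\sum_{n\ge0}(-1)^n\sum_\pm\int_0^{t-T/2}\ell_{(2n+1)L\pm z}(r)\,u(L,t-r)\,dr,$$
where $u^0$ is the free Dirichlet evolution on $(-L,L)$ from time $T/2$.

For $3T/4\le t\le T$, this formula extends $u$ holomorphically to $|\operatorname{Re}z|+|\operatorname{Im}z|<L$. The extension is continuous up to $t=T$, where it vanishes by the identity theorem.

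Take $z=i\eta$ with $|\eta|\le L-\delta$. Then $\operatorname{Re}(L\pm i\eta)^2\ge L\delta$, so the terms with $n=0$ are at most
$$C\delta^{-1/2}\int_0^\infty r^{-3/2}e^{-L\delta/(4r)}\,dr\le C\delta^{-1}.$$
The remaining terms and $u^0$ contribute $O(\delta^{-1/2})$.

Now $(\eta,\sigma)\mapsto u(i\eta,T-\sigma)$ is an even solution of the *forward* heat equation, with zero initial value. Applying (2.4) on $[0,1-2\delta]$ gives
$$|u(0,T-\tau)|\le C\delta^{-1}\tau^{1/2}e^{-(1-2\delta)^2/(4\tau)}.$$
The choice $\delta=\tau$ proves (3.4). ∎

**Corollary 1.** *Assume* (H).

1. *For $c=a\tau^{-r}$ with $a>0$ and $1\le r<2$, no nonzero closed-loop solution satisfies* (P), *although $\int_0^Tc=\infty$.*
2. *The damping $c=a\tau^{-2}+b\tau^{-1}$ is* (P)*-admissible if and only if $4\theta a\ge1$. It is* (E)*-admissible if and only if $4\theta a>1$, or $4\theta a=1$ and $b>-\frac12$.*

*Proof.* Part (1) and necessity in (2) follow from Theorems 1 and 2. For sufficiency, $\zeta$ is a multiple of $\tau^be^{-a/\tau}$. The Laplace transform of this function is $2(a/z)^{(b+1)/2}K_{b+1}(2\sqrt{az})$, where $K_{b+1}$ is the modified Bessel function. At $z=1+i\omega$, for large $|\omega|$, its modulus is comparable to
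$$|\omega|^{-b/2-3/4}e^{-2\sqrt a\sqrt{|\omega|/2}}.$$
Thus $\zeta\in\mathcal N_L(t_0)$ if $L<2\sqrt a$, or if $L=2\sqrt a$ and $b>-\frac12$. ∎

**Remark 1.** No lower bound on $c$ is sufficient. Condition (3.1) forces $c\zeta=-\zeta'$ to be bounded. One can violate this by adding to any continuous $c$ very tall spikes with summable areas. Uniform real-analytic approximation on $[0,T)$ then yields an inadmissible damping above any prescribed continuous function.

## 4. The least gain

Theorem 2 says that $Y=1/\zeta$ grows quickly. We will realize $Y$, up to a factor close to one, as the trace of a solution of the heat equation driven at $x=1$ by the gain. The next lemma measures how large that drive must be.

**Lemma 4.** *Let $d\ge0$, and let $Y>0$ and $\Gamma\ge0$ be continuous on $[s,T)$. Suppose that, for $t$ near $T$,*
$$
Y(t)\le C+C_1\int_s^t(t-r)^{-\frac32-d}\,e^{-\frac1{4(t-r)}}\,\big(1+\Gamma(r)\big)Y(r)\,dr.\tag{4.1}
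$$

1. *If $\liminf\tau\log Y\ge\frac14$, then $\limsup\tau\log\Gamma\ge\frac34$.*
2. *If $\liminf\tau^{-1/2}e^{-1/(4\tau)}Y>0$, then $\limsup\tau^{-d}e^{-3/(4\tau)}\Gamma\ge(2^{d+2}\sqrt\pi\,C_1)^{-1}$.*

*Proof.* We may move $s$ closer to $T$ at the cost of changing $C$. Suppose that $1+\Gamma\le g\tau^de^{\gamma/\tau}$ on $[s,T)$, with $\gamma>\frac14$. Let $\rho=\tau^be^{a/\tau}$ with $a>0$. Replace $Y$ by $\rho$ in the integral in (4.1), and substitute $t-r=\tau u$. The result is at most $gJ(\tau)$, where
$$J(\tau)=\tau^{b-\frac12}\int_0^{(t-s)/\tau}u^{-\frac32-d}(1+u)^{d+b}e^{\phi(u)/\tau}\,du,\qquad\phi(u)=\frac{a+\gamma}{1+u}-\frac1{4u}.$$
The function $\phi$ has a unique maximum, which is nondegenerate and equals $(\sqrt{a+\gamma}-\frac12)^2>0$. Also $\phi(\infty)=0$, and the range of integration has length $O(1/\tau)$. Laplace's method therefore gives
$$J(\tau)\sim C_2\,\tau^b\exp\big((\sqrt{a+\gamma}-\tfrac12)^2/\tau\big).$$

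If $\limsup C_1gJ/\rho<1$, then $Y=O(\rho)$. To see this, let $Q(t)=\max_{[s,t]}Y/\rho$. Then (4.1) gives $Q(t)\le C+\vartheta Q(t)$ for some fixed $\vartheta<1$.

(1) If the conclusion fails, the bound on $1+\Gamma$ holds with some $\gamma\in(\frac14,\frac34)$. Choose $b=0$ and $a<\frac14$ such that $\gamma<\frac14+\sqrt a$. Then $J/\rho\to0$, so $Y=O(e^{a/\tau})$. This is a contradiction.

(2) Take $\gamma=\frac34$ and $a=\frac14$. The maximum is at $u=1$, with $\phi(1)=\frac14$ and $\phi''(1)=-\frac14$. Hence $J/\rho\to2^{d+b}\sqrt{8\pi}$. If the conclusion fails, we can take $g$ with $2^{d+2}\sqrt\pi\,C_1g<1$. Then $C_1g\,2^{d+b}\sqrt{8\pi}<1$ for some $b>\frac12$. So $Y=O(\tau^be^{1/(4\tau)})$, again a contradiction. ∎

**Theorem 3.** *Assume* (H). *Every* (P)*-admissible damping satisfies $\limsup\tau\log G(t)\ge3/(4\theta)$. Every* (E)*- or* (N)*-admissible damping satisfies*
$$\limsup_{t\to T}\ e^{-3/(4\theta\tau)}\,G(t)\ \ge\ \frac14 .$$

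*Proof.* Let $V$ solve (2.1) on $(s,T)$ with $V(\cdot,s)=1$ and $V(1,t)=1$. Given $\epsilon\in(0,1)$, comparison shows that $|V-1|\le\epsilon$ if $s$ is close enough to $T$. The function $W=Y\mathcal KV$ belongs to $\mathcal S_0$, and
$$W(0,t)\ge(1-\epsilon)Y(t),\qquad|W(1,t)|\le(1+\epsilon)\big(1+G(t)\big)Y(t).$$
By (2.4), inequality (4.1) holds with
$$d=0,\qquad\Gamma=G,\qquad C_1=\frac{1+\epsilon}{(1-\epsilon)\sqrt\pi}.$$
Apply Theorem 2 and Lemma 4, and let $\epsilon\to0$. ∎

### 4.1. An optimal damping

We look for a damping such that $\zeta$ and $1/\zeta$ are both positive mixtures of traces of explicit solutions. The first mixture will bound the state, and the second will bound the gain.

**Theorem 4.** *Let*
$$c_*(t)=\frac1{4\theta\tau^2}-\frac1{2\tau}+\frac1{\tau(1+\theta\tau)\log\big(1+\frac1{\theta\tau}\big)}.$$
*For every $q\ge0$ and every $\lambda$ satisfying* (H), *the damping $c_*$ is positive and is both* (E)*- and* (N)*-admissible. Its gain satisfies*
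$$G(t)\le\Big(\frac14+o(1)\Big)e^{3/(4\theta\tau)}.$$

*Proof.* The last term of $c_*$ is at least $1/(1+\tau)$. This is at least $1/(2\tau)$ for $\tau\ge1$. For $\tau\le1$ it is at least $\frac12$, while the first two terms sum to at least $-\frac14$. Thus $c_*>0$.

A constant factor in $\zeta$ plays no role, so we normalize
$$\zeta=\frac{\tau^{-1/2}e^{-1/(4\tau)}}{\log(1+1/\tau)}.$$
For $a\in\mathbb R$, the function
$$W_a(x,t)=\tau^{-1/2}e^{(a+x^2/4)/\tau}\cosh(x\sqrt a/\tau)$$
belongs to $\mathcal C$ and has trace $Y_a=\tau^{-1/2}e^{a/\tau}$. For $z>0$ we have
$$\frac1{\log(1+z)}=\int_0^\infty e^{-zs}\nu_0(s)\,ds,\qquad\frac{\log(1+z)}z=\int_0^\infty e^{-zs}\nu_1(s)\,ds,\tag{4.2}$$
with the positive densities
$$\nu_0(s)=e^{-s}\int_0^\infty\frac{s^{r-1}}{\Gamma(r)}\,dr,\qquad\nu_1(s)=\int_1^\infty e^{-sr}\,\frac{dr}r.$$
In this formula $\Gamma$ is Euler's function. Note that $\int_0^\infty\nu_1=1$.

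*Step 1: admissibility.* The function $Z=\int_0^\infty W_{-1/4-s}\,\nu_0(s)\,ds$ belongs to $\mathcal C$ and has trace $\zeta$. The hyperbolic cosines in it have imaginary arguments, so $|Z|\le\zeta e^{x^2/(4\tau)}$. Consequently
$$|Z(1,t)|\le\frac{\tau^{-1/2}}{\log(1+1/\tau)},\qquad\|Z(\cdot,t)\|_2\le\frac{\sqrt2}{\log(1+1/\tau)}.$$
Thus $Z$ satisfies (E) and (N). Lemma 3 gives $\zeta\in\mathcal N_1(t_0)$, so $c_*$ is (E)-admissible.

Let $m$ be analytic and positive on $[T/2,T]$. Lemma 1, with $q=0$, $\lambda_1=0$ and $\lambda_2=-m'/m$, gives a transformation $\mathcal M$ with bounded kernel. Then $m\mathcal MZ$ is the element of $\mathcal C$ with trace $m\zeta$, and it satisfies (N). Every $m$ in (2.3) is a difference of two such positive functions. Hence $c_*$ is (N)-admissible.

*Step 2: a majorant for the kernel.* For $\lambda=0$ and $q=0$, direct differentiation shows that (2.2) is solved by the following series (compare [13]):
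$$
k_c(x,y,t)=-\frac x2\,\zeta(t)\sum_{n\ge0}\frac{Y^{(n+1)}(t)}{n!\,(n+1)!}\Big(\frac{x^2-y^2}4\Big)^n.\tag{4.3}
$$
By (4.2), $Y=\int_0^\infty Y_{1/4-s}\,\nu_1(s)\,ds$. Split this integral as $Y_++Y_-$, over $s<\frac14$ and $s>\frac14$ respectively.

The function $Y_+$ is a positive combination of the powers $\tau^{-1/2-j}$, $j\ge0$. All its $t$-derivatives are therefore positive. The function $Y_-$ is holomorphic in $\operatorname{Re}\tau>0$ and bounded there by $|\tau|^{-1/2}$. Cauchy's estimate on a disc of radius $\tau/2$ gives
$$|Y^{(n)}|\le M_n:=Y_+^{(n)}+n!\,(2/\tau)^{n+1/2}.\tag{4.4}$$
Let $\bar k\ge|k_c|$ be obtained from $-k_c$ by replacing $Y^{(n)}$ with $M_n$. Termwise integration gives
$$S(x,t):=\int_0^x\bar k(x,y,t)\,dy=\zeta\sum_{n\ge1}M_n\frac{x^{2n}}{(2n)!}.$$
Since $n!/(2n)!\le(2n+1)4^{-n}/n!$, we obtain
$$S(x,t)\le\zeta\int_0^{1/4}W_{1/4-s}(x,t)\,\nu_1(s)\,ds+C\tau^{-2}e^{1/(4\tau)}.$$
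Use $\sqrt{1/4-s}\le\frac12-s$ and $\cosh r\le\frac12(e^r+1)$ for $r\ge0$. Then apply (4.2) with $z=(1+x)/\tau$. This yields
$$
S(x,t)\le\frac{\log\big(1+(1+x)/\tau\big)}{2(1+x)\log(1+1/\tau)}\;e^{(x^2+2x)/(4\tau)}+C\tau^{-2}e^{1/(4\tau)}.
$$
In particular,
$$S(1,t)\le\big(\tfrac14+o(1)\big)e^{3/(4\tau)},\qquad\int_0^1S(x,t)\,dx=O\big(\tau e^{3/(4\tau)}\big).\tag{4.5}$$

*Step 3: the plant does not affect the leading term.* For fixed $t$, write $\bar k=x\,g(x^2-y^2)$. Fubini's theorem and integration by parts give
$$\int_0^1S\,dx=\frac12\int_0^1\!\!\int_0^{1-y^2}g(r)\,dr\,dy=\int_0^1y^2\,\bar k(1,y,t)\,dy.$$
By (4.5) and Cauchy–Schwarz, $\int_0^1y\,\bar k(1,y,t)\,dy=O(\sqrt\tau\,e^{3/(4\tau)})$.

Let $\mathcal K_c$ be the transformation with kernel $k_c$. Uniqueness of the kernel gives
$$\mathcal K=\mathcal Q\,\mathcal K_c\,\mathcal R.\tag{4.6}$$
If $f$ is continuous and $|f|\le1$, then $|(\mathcal Rf)(y)|\le1+Cy$. Evaluate $\mathcal Kf$ at $x=1$ and take the supremum over such $f$. We find
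$$G(t)\le C+\int_0^1(1+Cy)\,\bar k(1,y,t)\,dy+C\int_0^1S\,dx\le\big(\tfrac14+o(1)\big)e^{3/(4\tau)}.\qquad∎$$

The same damping shows that the power $\tau^{-1/2}$ in (3.4) is optimal.

## 5. DeepONet approximation of the map $\lambda\mapsto k$

A DeepONet with input $\lambda$ and $p$ trunk functions produces a gain of the form $\sum_{i=1}^pb_i(\lambda)\phi_i(y,t)$. A bias term counts as one trunk function. We allow arbitrary branch maps and arbitrary trunk functions with $\phi_i(\cdot,t)\in L^1(0,1)$. In particular, the trunk functions may blow up at $T$.

We test the network only on the constant shifts $\lambda+\mu$, $\mu\in\mathbb R$. Let $k_\mu$ be the kernel for $\lambda+\mu$ and a fixed damping $c$. The error is
$$\mathcal E_\mu(t)=\Big\|k_\mu(1,\cdot,t)-\sum_{i=1}^pb_i(\lambda+\mu)\,\phi_i(\cdot,t)\Big\|_1 .$$

**Theorem 5.** *Assume* (H) *and let $p\ge1$.*

1. *If $c$ is* (P)*-admissible, then $\limsup\tau\log\mathcal E_\mu(t)\ge3/(4\theta)$ for all but at most $p$ values of $\mu$.*
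2. *If $c$ is* (E)*- or* (N)*-admissible, then for all but at most $p$ values of $\mu$,*
$$\limsup_{t\to T}\ \tau^{-p}e^{-3/(4\theta\tau)}\,\mathcal E_\mu(t)>0.$$
3. *For $c=c_*$, there are $b_i$ and $\phi_i$ such that $\mathcal E_\mu(t)=O(\tau^pe^{3/(4\theta\tau)})$, uniformly for bounded $\mu$.*

*Proof.* Let $\mu_0,\dots,\mu_p$ be distinct. There is a nonzero vector $(\beta_j)$ with $\sum_j\beta_jb_i(\lambda+\mu_j)=0$ for every $i$. Then
$$\Gamma(t):=\Big\|\sum_j\beta_jk_{\mu_j}(1,\cdot,t)\Big\|_1\le\sum_j|\beta_j|\,\mathcal E_{\mu_j}(t).$$
Let $d$ be the least integer with $\sum_j\beta_j\mu_j^d\ne0$. The Vandermonde determinant shows that $d\le p$. We will prove (4.1) for this $\Gamma$ and $d$. Theorem 2 and Lemma 4 then show that the bounds in (1) and (2) cannot fail at all $p+1$ values.

*Step 1: solutions with a common trace.* Take $V$ and $s$ as in the proof of Theorem 3, with $\epsilon=\frac12$. Let $\mathcal K_j$ have kernel $k_{\mu_j}$. Since $e^{\mu_jt}V\in\mathcal S_{\lambda+\mu_j}$, the function $W_j=Y\mathcal K_jV$ belongs to $\mathcal S_{-\mu_j}$. All the $W_j$ have the same trace $f=YV(0,\cdot)\ge Y/2$. Their boundary values $B_j=W_j(1,\cdot)$ satisfy
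$$\Big|\sum_j\beta_jB_j\Big|\le C(1+\Gamma)Y.\tag{5.1}$$
Take $s$ as the origin of time, and let hats denote Laplace transforms in this proof. Variation of constants gives
$$f=f_j+h_j*B_j,\qquad\hat h_j(z)=\frac1{\Delta(z+\mu_j)},\qquad\Delta(\kappa^2)=\cosh\kappa+\frac q\kappa\sinh\kappa.\tag{5.2}$$
Here $f_j$ is the trace of the free evolution of the initial value $W_j^0$. With $\kappa_j=\sqrt{z+\mu_j}$,
$$\hat f_j(z)=\frac1{\Delta(z+\mu_j)}\int_0^1\frac{\sinh(\kappa_j(1-x))}{\kappa_j}\,W_j^0(x)\,dx.$$
For $\kappa_0$ large, $\hat f_j$ is holomorphic and bounded on $\Pi=\{\kappa^2:\operatorname{Re}\kappa\ge\kappa_0\}$.

*Step 2: cancellation costs only a power.* Put $F(z)=\sum_j\beta_j\Delta(z+\mu_j)$. For large $|\kappa|$,
$$\Delta(\kappa^2+\mu)=e^\kappa E\big(\tfrac1\kappa,\tfrac\mu\kappa\big)+e^{-\kappa}E\big(-\tfrac1\kappa,-\tfrac\mu\kappa\big),$$
where
$$E(\xi,\eta)=\frac12\Big(1+\frac{q\xi}{\sqrt{1+\xi\eta}}\Big)\exp\frac{\eta}{1+\sqrt{1+\xi\eta}}.$$
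The function $E$ is analytic near the origin, and $E(0,\eta)=\frac12e^{\eta/2}$. Expanding in $\eta$ gives
$$\sum_j\beta_jE(\xi,\mu_j\xi)=\frac{\xi^d}{2^{d+1}d!}\sum_j\beta_j\mu_j^d+O(\xi^{d+1}).$$
After increasing $\kappa_0$, we conclude that
$$|F(\kappa^2)|\asymp|\kappa|^{-d}e^{\operatorname{Re}\kappa}\qquad(\operatorname{Re}\kappa\ge\kappa_0).\tag{5.3}$$

*Step 3: combining the equations.* A holomorphic function of polynomial growth on $\Pi$ is the Laplace transform of a distribution supported in $[0,\infty)$. For $t>0$, the inversion contour can be moved to any parabola $\operatorname{Re}\kappa=\text{const}\ge\kappa_0$. The distribution is therefore smooth on $(0,\infty)$.

By (5.3), this applies to $\hat g_j=\beta_j\Delta(\cdot+\mu_j)/F$, to $\hat g_j\hat f_j$, and to $\hat h=1/F$. We have $\sum_jg_j=\delta_0$ and $g_j*h_j=\beta_jh$. Convolve (5.2) with $g_j$ and sum over $j$. All the convolutions are causal, so they involve only times before $T$. The result is
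$$f=\sum_jg_j*f_j+h*\sum_j\beta_jB_j.\tag{5.4}$$
The first sum is bounded near $T$.

Since $\hat h$ decays rapidly on vertical lines, $h$ is a continuous function. For small $t$, integrate along $\kappa=\frac1{2t}+i\omega$ and use (5.3):
$$|h(t)|\le Ce^{-1/(4t)}\int_{\mathbb R}|\kappa|^{d+1}e^{-t\omega^2}\,d\omega\le Ct^{-\frac32-d}e^{-1/(4t)}.$$
By continuity the bound extends to bounded intervals. Together with (5.1) and (5.4), this proves (4.1), and hence parts (1) and (2).

*Step 4: sharpness.* Let $c=c_*$. The kernel for $(\lambda+\mu,c)$ equals the kernel for $(\lambda,c+\mu)$. It is therefore given by (4.3) and (4.6), with $Y^{(n)}$ replaced by $(\partial_t+\mu)^nY$.

Each of the two terms in (4.4) shows that $M_{n+1}\ge\frac{n+1}{2\tau}M_n$. Hence, for complex $\mu$,
$$|(\partial_t+\mu)^nY|\le\sum_{j=0}^n\binom nj|\mu|^jM_{n-j}\le e^{2\tau|\mu|}M_n.$$
By the proof of Theorem 4, $\mu\mapsto k_\mu(1,\cdot,t)$ is an entire $L^1$-valued function, bounded by $Ce^{3/(4\tau)}$ on $|\mu|\le1/\tau$. Its Taylor polynomial of degree $p-1$ has the required separated form. Cauchy's estimates bound the remainder by $C(\tau|\mu|)^pe^{3/(4\tau)}$ when $\tau|\mu|\le\frac12$. ∎

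**Remark 2.** Theorem 5 excludes uniform approximation up to time $T$ on a set of only $p+1$ plants. It does not exclude approximation on $[0,T-\delta]$. Nor does it say that every stabilizing learned gain must be close to the backstepping gain.

## 6. Conclusions and open problems

Under (H), the success of prescribed-time backstepping with a damping $c(t)$ is decided by the scalar function $\exp(-\int_0^tc)$. For stabilization with finite energy or in $L^2$, the least gain is $\frac14e^{3/(4\theta(T-t))}$ in the sense of upper limits. The same exponential governs the error of every approximation of finite rank. The following questions remain open.

1. **Space-dependent targets:** can a damping $c(x,t)$ lower the exponent $3/4$? Our argument uses (2.3), which holds only for dampings independent of $x$.
2. **Large Gevrey constants:** for order two and $D\ge4\theta$, our construction of $\mathcal R$ is unavailable. When the kernel exists, does admissibility remain independent of the plant?
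3. **Other architectures:** Theorem 5 does not cover networks whose branch coefficients depend on time, or whose output layer is nonlinear. The factorization (4.6) separates an explicit singular factor from a bounded, plant-dependent one, and may be a useful starting point for them.

## References

[1] D. Colton, The solution of initial-boundary value problems for parabolic equations by the method of integral operators, *J. Differential Equations* 26 (1977).

[2] J.-M. Coron and H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, *Arch. Ration. Mech. Anal.* 225 (2017).

[3] J. Dardé and S. Ervedoza, On the reachable set for the one-dimensional heat equation, *SIAM J. Control Optim.* 56 (2018).

[4] L. Davron and P. Lissy, Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2, preprint.

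[5] S. Ervedoza and E. Zuazua, Sharp observability estimates for heat equations, *Arch. Ration. Mech. Anal.* 202 (2011).

[6] N. Espitia, A. Polyakov, D. Efimov and W. Perruquetti, Boundary time-varying feedbacks for fixed-time stabilization of constant-parameter reaction–diffusion systems, *Automatica* 103 (2019).

[7] S. Lanthaler, S. Mishra and G. E. Karniadakis, Error estimates for DeepONets: a deep learning framework in infinite dimensions, *Trans. Math. Appl.* 6 (2022).

[8] L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis, Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators, *Nat. Mach. Intell.* 3 (2021).

[9] K. Lyu, U. Biccari and J.-M. Wang, Operator learning for prescribed-time stabilization of reaction-diffusion systems, arXiv:2602.23157 (2026).

[10] P. Martin, L. Rosier and P. Rouchon, Null controllability of the heat equation using flatness, *Automatica* 50 (2014).

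[11] P. Martin, L. Rosier and P. Rouchon, On the reachable states for the boundary control of the heat equation, *Appl. Math. Res. Express* (2016).

[12] T. Meurer and A. Kugi, Tracking control for boundary controlled parabolic PDEs with varying parameters: combining backstepping and differential flatness, *Automatica* 45 (2009).

[13] A. Smyshlyaev and M. Krstic, On control design for PDEs with space-dependent diffusivity or time-dependent reactivity, *Automatica* 41 (2005).

[14] D. Steeves, M. Krstic and R. Vazquez, Prescribed-time $H^1$-stabilization of reaction-diffusion equations by means of output feedback, *Proc. European Control Conference* (2019).

[15] A. Strohmaier and A. Waters, Analytic properties of heat equation solutions and reachable sets, *Math. Z.* 302 (2022).
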